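\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof That State Feedback Improves Almost Every Echo State Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An echo state network (ESN) is a recurrent network in which only a linear readout is trained. A theorem of Ehlers, Nurdin and Soh states that, for almost every ESN and training set, adding a suitable linear function of the state to the input strictly lowers the training error and preserves convergence. We give a short, self-contained proof. Feedback helps wherever a certain analytic function is nonzero, so it suffices to evaluate this function on one example. A delay line with constant input provides the example. The proof covers every nonconstant analytic activation, any initial state and any finite washout. It also shows that feeding back a single prescribed node is enough, and that the theorem holds for an $n$-node network exactly when there are at least $n+2$ training points.
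\end{abstract}

\maketitle

\section{Introduction}

Reservoir computing processes an input sequence $\{u_k\}$ by passing it through a fixed dynamical system and fitting a linear readout to the resulting states. In an echo state network (ESN) \cite{Jaeger01}, the system and the readout are
\begin{align}
    x_{k+1} &= g(Ax_k+Bu_k), \label{eq:states}\\
    \hat y_k &= W^\top x_k+C. \label{eq:output}
\end{align}
Only $W$ and $C$ are trained. Training is therefore cheap, but its accuracy is limited by the pair $(A,B)$ that one happens to have.

Feedback is a well-known way of loosening this limitation. Maass, Joshi and Sontag \cite{MJS07} showed that it can give a fixed continuous-time system universal emulation capabilities. Luko\v{s}evi\v{c}ius \cite{Luko07} and Sussillo and Abbott \cite{SA09} proposed methods for training networks with feedback loops. Ehlers, Nurdin and Soh \cite{ENS25} studied the substitution of $u_k+V^\top x_k$ for $u_k$, which needs no access to the interior of the reservoir. Their main result \cite[Theorem 1]{ENS25} is that, for almost every network and training set, some gain $V$ strictly lowers the optimal training cost, and that this can be done without losing convergence.

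The argument in \cite{ENS25}, which is the only earlier one we know of, studies the projection onto the span of the centered node signals. It takes singular value decompositions of matrices formed from the derivatives of this projection, sorts the targets with vanishing gradient into three classes, and counts the dimension of each class. It must then exclude the possibility that the projection does not depend on $V$ at all. That step \cite[Lemma 3]{ENS25} rests on the assertion that a large gain destabilizes the network and hence worsens the fit, for which no estimate is given.

In this work, we replace all of these steps by one computation. A delay line with $n$ nodes and constant input is in the same state at times $n$ and $n+1$, so no readout can distinguish these two times. Feeding the last node back to the input separates the two states, and so improves the fit to a suitable target that does distinguish them. Analyticity transfers the improvement from this example to almost every network and training set.

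Several ingredients are taken from earlier work. The plan of finding a first-order decrease at $V=\mathbf{0}$, the appeal to analyticity, and the use of openness to preserve convergence are from \cite{ENS25}. Establishing a generic property of an analytic network by means of one example is a standard method, used for the rank of feature matrices by Nguyen and Hein \cite{NH18}, among others. Our first-order term is the gradient familiar from the variable projection method of Golub and Pereyra \cite{GP73}. Delay lines and cycles were studied as reservoirs by Rodan and Ti\v{n}o \cite{RT11}. What we add is the example in Lemma \ref{lem:delay} and the reduction of the whole theorem to it.

Section \ref{sec:theory} fixes the model. Section \ref{sec:proof} states and proves the theorem, and deduces its version for averages over ESNs. Section \ref{sec:conclude} shows that the two hypotheses of the theorem cannot be dropped. The appendix, which the main proof does not use, extends the result to networks that have been running since the infinite past.

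Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\mathbb{I}_n$ is the identity matrix, and $e_1,\dots,e_n$ is the standard basis of $\mathbb{R}^n$. The $i$th component of $x_k$ is $x_{k,i}$. The $i$-fold iterate of $g$ is $g^{\circ i}$, with $g^{\circ 0}$ the identity. The training inputs and targets form vectors $u=(u_0,\dots,u_{N-1})^\top$ and $y=(y_0,\dots,y_{N-1})^\top$. ``Analytic'' means real analytic, and ``almost every'' refers to Lebesgue measure.

\section{Echo State Networks and State Feedback}
\label{sec:theory}

\subsection{The Network and Its Cost Function}

In Eqs.~\eqref{eq:states}--\eqref{eq:output} we have $A\in\mathbb{R}^{n\times n}$, $B,W\in\mathbb{R}^n$ and $C\in\mathbb{R}$, and the activation $g:\mathbb{R}\to\mathbb{R}$ acts componentwise. The optimized cost is
\begin{equation}
    S_{\min}(A,B,u,y)=\min_{W,C}\ \frac{1}{2N}\sum_{k=0}^{N-1}\left(y_k-W^\top x_k-C\right)^2 .
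\end{equation}
We allow the first training state to be any analytic function $x_0=\xi(A,B)$ of the network. This includes a prescribed initial state, and also the state reached after any finite washout from a prescribed state with prescribed inputs.

If $|g'|\le 1/a$, then the condition
\begin{equation}
    A^\top A<a^2\mathbb{I}_n,\qquad\text{that is,}\qquad \|A\|<a, \label{eq:convergence}
\end{equation}
makes the state update a contraction, so that the ESN is convergent. One may take $a=4$ for the sigmoid $(1+e^{-z})^{-1}$ and $a=1$ for $\tanh z$.

\subsection{Adding Feedback}

With a feedback gain $V\in\mathbb{R}^n$, the update becomes
\begin{equation}
    x_{k+1}=g\big(Ax_k+B(u_k+V^\top x_k)\big).
\end{equation}
This is the ESN with $A+BV^\top$ in place of $A$. It starts from $\xi(A+BV^\top,B)$, so the feedback also acts during any washout, and its optimized cost is $S_{\min}(A+BV^\top,B,u,y)$.

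\section{Generic Superiority of ESNs with Feedback}
\label{sec:proof}

The following is Theorem 1 of \cite{ENS25} with its hypotheses made explicit. Analyticity of $g$ is also used in the proof given there, and the statement is false for $N\le n+1$ (see Section \ref{sec:conclude}).

\begin{theorem}[Feedback lowers the cost for almost every ESN and training set]
\label{thm:main}
Let $g$ be analytic and nonconstant, and let $N\ge n+2$. There is a closed set $\mathcal{Z}\subset\mathbb{R}^{n^2+n+2N}$ of measure zero, contained in a countable union of hypersurfaces, such that for every $(A,B,u,y)\notin\mathcal{Z}$ there are arbitrarily small gains $V$ with
\begin{equation}
    S_{\min}(A+BV^\top,B,u,y)<S_{\min}(A,B,u,y). \label{eq:main}
\end{equation}
If $A$ satisfies the convergence condition \eqref{eq:convergence}, then $V$ can be chosen so that $A+BV^\top$ satisfies it as well.
\end{theorem}

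\subsection{Preliminary Definitions}

We feed back only the last node, so that $V=te_n$ with $t\in\mathbb{R}$. Let $x_k(t)$ be the resulting states, and let $M(t)$ be the $N\times(n+1)$ matrix with rows $(x_k(t)^\top,1)$. A quantity written without its argument is evaluated at $t=0$, and a dot denotes the derivative at $t=0$. When $M$ has rank $n+1$, the optimal readout $w=(W^\top,C)^\top$ without feedback and its residual $r$ are
\begin{equation}
    w=(M^\top M)^{-1}M^\top y,\qquad r=y-Mw. \label{eq:wr}
\end{equation}
If we switch on the feedback and keep this readout, the squared error is
\begin{equation}
    \|y-M(t)w\|^2=\|r\|^2-2t\,r^\top\dot Mw+\mathcal{O}(t^2). \label{eq:expand}
\end{equation}
Our task is thus to show that $r^\top\dot Mw$ is almost always defined and nonzero.

We use one standard fact \cite{Mityagin20}: \emph{if $F$ is analytic and not identically zero on a connected open subset of $\mathbb{R}^d$, then its zero set lies in a countable union of hypersurfaces, and so has measure zero.} Indeed, at any zero of $F$ some partial derivative of $F$ is nonzero, by the identity theorem. Choosing one of least order places that zero in a set $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne\mathbf{0}\}$, which is a hypersurface by the implicit function theorem.

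\subsection{A Lemma on the Delay Line}

\begin{lemma}[One case in which feedback helps to first order]
\label{lem:delay}
Under the hypotheses of Theorem \ref{thm:main}, there is a point $(A,B,u,y)$ at which $M$ has rank $n+1$ and $r^\top\dot Mw\neq0$.
\end{lemma}

\begin{proof}
Let $A$ have ones just below the diagonal and zeros elsewhere, let $B=e_1$, and let every $u_k$ equal a constant $c$. The update is then
\begin{equation}
    x_{k+1,1}(t)=g\big(c+t\,x_{k,n}(t)\big),\qquad x_{k+1,i}(t)=g\big(x_{k,i-1}(t)\big)\quad(2\le i\le n). \label{eq:delay}
\end{equation}
Put $s=x_{0,1}$, which does not depend on $c$. At $t=0$, Eq.~\eqref{eq:delay} gives, for $1\le i\le n$,
\begin{equation}
    x_{i-1,i}=g^{\circ(i-1)}(s),\qquad x_{k,i}=g^{\circ i}(c)\quad\text{for all }k\ge i. \label{eq:solution}
\end{equation}
In particular, $x_n=x_{n+1}$.

Set $d_i=g^{\circ(i-1)}(s)-g^{\circ i}(c)$, and choose $c$ so that $g'(c)\,d_n\ne0$. This is possible because $g$ is nonconstant on every interval, hence so is $g^{\circ n}$, and we may vary $c$ in an interval where $g'\neq0$. Then every $d_i$ is nonzero, since $d_i=0$ would imply $d_{i+1}=\dots=d_n=0$. By Eq.~\eqref{eq:solution}, the first nonzero component of $x_{i-1}-x_n$ is $d_i$, in position $i$. These $n$ vectors are therefore linearly independent. So the first $n+1$ rows of $M$ are linearly independent, and $M$ has rank $n+1$.

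Now define $r\in\mathbb{R}^N$ by $r_n=1$, $r_{n+1}=-1$ and $r_k=0$ otherwise, which uses $N\geq n+2$. Take the target $y_k=x_{k,1}+r_k$. Since $x_n=x_{n+1}$, we have $M^\top r=\mathbf{0}$. Hence the optimal readout is $W=e_1$, $C=0$, and its residual is indeed $r$. By Eq.~\eqref{eq:delay} we have $\dot x_{k+1,1}=g'(c)\,x_{k,n}$, so
\[
    r^\top\dot Mw=\dot x_{n,1}-\dot x_{n+1,1}=g'(c)\,(x_{n-1,n}-x_{n,n})=g'(c)\,d_n\neq0. \qedhere
\]
\end{proof}

\subsection{Proving the Generic Superiority of Feedback}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The entries of $M(t)$ are finite compositions of analytic functions, so $M$, $\dot M$ and $D=\det(M^\top M)$ are analytic in $(A,B,u)$. By Eq.~\eqref{eq:wr} and Cramer's rule, $Dw$ and $Dr$ are given by polynomials in the entries of $M$ and $y$. Using these polynomials, define
\begin{equation}
    F=D\,(Dr)^\top\dot M\,(Dw).
\end{equation}
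This function is analytic on all of $\mathbb{R}^{n^2+n+2N}$. It is nonzero exactly where $M$ has rank $n+1$ and $r^\top\dot Mw\ne0$, so by Lemma \ref{lem:delay} it is not identically zero. Its zero set $\mathcal{Z}$ is therefore closed, lies in a countable union of hypersurfaces, and has measure zero.

At a point outside $\mathcal{Z}$, let $t\neq0$ be sufficiently small and have the sign of $r^\top\dot Mw$. For $V=te_n$, Eq.~\eqref{eq:expand} gives
\[
    S_{\min}(A+BV^\top,B,u,y)\le\frac{\|y-M(t)w\|^2}{2N}<\frac{\|r\|^2}{2N}=S_{\min}(A,B,u,y).
\]
Finally, if $\|A\|<a$, then $\|A+BV^\top\|\le\|A\|+|t|\,\|B\|<a$ for small $t$.
\end{proof}

\subsection{Superiority on Average over the Class of ESNs}

For $\|A\|<a$, let $S_{\mathrm{fb}}(A,B,u,y)$ be the infimum of $S_{\min}(A+BV^\top,B,u,y)$ over all gains with $\|A+BV^\top\|<a$. As noted in \cite{ENS25}, a pointwise improvement yields an improvement on average.

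\begin{corollary}[Feedback lowers the average cost]
Under the hypotheses of Theorem \ref{thm:main}, the following holds for almost every $(u,y)$. If $(A,B)$ is drawn from any probability density on $\{\|A\|<a\}\times\mathbb{R}^n$, then $\mathbb{E}[S_{\mathrm{fb}}]<\mathbb{E}[S_{\min}]$.
\end{corollary}

\begin{proof}
Both costs are infima of continuous functions, subject in the case of $S_{\mathrm{fb}}$ to an open constraint. They are thus upper semicontinuous and hence measurable. They satisfy $0\le S_{\mathrm{fb}}\le S_{\min}\le\|y\|^2/(2N)$. By Fubini's theorem, for almost every $(u,y)$ the corresponding slice of $\mathcal{Z}$ has measure zero. For such data, $S_{\mathrm{fb}}<S_{\min}$ with probability one.
\end{proof}

The conclusion needs only that $S_{\mathrm{fb}}<S_{\min}$ with positive probability. It therefore holds for any data and any distribution under which the gradient of the cost at $V=\mathbf{0}$ is nonzero with positive probability, which is the setting of \cite[Corollary 1]{ENS25}.

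\section{Discussion and Conclusion}
\label{sec:conclude}

We have derived the theorem of Ehlers, Nurdin and Soh from one computation on a delay line. The proof gives somewhat more than the inequality \eqref{eq:main}. Only one node is fed back, and by relabeling the nodes it may be any node chosen in advance. The cost also falls before the readout is retrained. Like the original theorem, ours concerns the training cost, and it does not estimate the size of the improvement.

The bound $N\ge n+2$ is sharp. Suppose that $N\le n+1$. For the delay line in Lemma \ref{lem:delay}, the $N$ rows of $M$ are linearly independent. The analytic function $\det(MM^\top)$ is then nonzero almost everywhere. Wherever it is nonzero, every target is fitted exactly without feedback, and no strict improvement is possible.

Analyticity cannot be weakened to smoothness. Let $g$ be any function, smooth or not, that vanishes on $(-\infty,0]$, and let $x_0=\mathbf{0}$. If all components of $B$ are positive and all inputs are negative, then $x_k=\mathbf{0}$ for every $k$, $A$ and $V$. Thus feedback has no effect on a nonempty open set of networks and training data.

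\appendix

\section{Networks Driven from the Infinite Past}

Theorem \ref{thm:main} covers every washout of finite length. One may instead fix a bounded past input $\{u_k\}_{k<0}$ and let $\xi(A,B)$ be the exact echo state at time $0$. This is defined on the convex open set $\mathcal{U}=\{(A,B):\|A\|<a\}$. We show that the theorem holds on $\mathcal{U}\times\mathbb{R}^{2N}$ for the sigmoid with $a=4$ and for $\tanh$ with $a=1$.

We first check that $\xi$ is analytic. Fix $(A_0,B_0)\in\mathcal{U}$ and choose $L>1/a$ with $L\|A_0\|<1$. Both activations are holomorphic and bounded on the strip $|\operatorname{Im}z|<1$, so $g''$ is bounded on $|\operatorname{Im}z|<1/2$. Since $|g'|\le1/a$ on $\mathbb{R}$, there is a $\delta\in(0,1/2)$ with $|g'|\le L$ on $|\operatorname{Im}z|<\delta$. On the convex set $\Omega=\{z\in\mathbb{C}^n:\|\operatorname{Im}z\|<\delta\}$, the componentwise map $g$ is then bounded and $L$-Lipschitz, and $\|\operatorname{Im}g(z)\|\le L\delta$. For $k<0$ and $z\in\Omega$, the maps $T_k(z)=Ag(z)+Bu_k$ satisfy
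\[
    \|\operatorname{Im}T_k(z)\|\le L\|A_0\|\delta+\|A-A_0\|\sup_\Omega\|g\|+\|B-B_0\|\sup_{j<0}|u_j| .
\]
For $(A,B)$ in a small complex neighborhood of $(A_0,B_0)$, they therefore send $\Omega$ into itself, contract it with a common constant $q<1$, and are uniformly bounded. The holomorphic functions
\[
    \xi_m(A,B)=g\big(T_{-1}\circ\dots\circ T_{-m}(\mathbf{0})\big)
\]
thus satisfy $\|\xi_{m+1}-\xi_m\|=\mathcal{O}(q^m)$ uniformly on this neighborhood, and so have a holomorphic limit. For real $(A,B)$, the vector $\xi_m$ is the state after a washout of $m$ steps from $g(\mathbf{0})$, so the limit is $\xi$.

The proof of Theorem \ref{thm:main} now applies on the connected open set $\mathcal{U}\times\mathbb{R}^{2N}$, provided that the example lies in this set. For the sigmoid it does, since the delay line has $\|A\|\le1<4$. For $\tanh$, replace its $(A,B)$ by $(A/2,B/2)$. This gives Eq.~\eqref{eq:delay} with $g(z/2)$ in place of $g(z)$, and the proof of Lemma \ref{lem:delay} is otherwise unchanged.

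\end{document}
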